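# Exact Lower Bounds for Sampling Policies in Multi-armed Bandits with Graph Information

Claude

*Autonomous unpublished manuscript*

## Abstract

When rewards are smooth on a graph, the confidence width of an arm is set by its *effective number of plays*. The GRUB algorithm of Thaker, Malu, Rao and Dasarathy eliminates arms using these widths and leaves the sampling policy free. Its authors consider four policies and leave a theory of the three graph-aware ones open. We determine how much any policy can gain.

Our main lower bound is exact. On every weighted graph, every allocation is a cheapest way to obtain the effective numbers of plays that it gives to the arms it plays. This yields a Kiefer–Wolfowitz theorem for Laplacian regularization. We deduce that playing the least certain arm is optimal up to an additive term. For a fixed set of active arms, no policy raises the smallest effective number of plays by more than 5/2, on average over time, whatever the graph. The other three policies lose factors Θ(√n), Θ(n) and Ω(n) on n arms. When arms are eliminated at unknown thresholds, playing only active arms is within a constant factor of a clairvoyant allocation for constant-factor larger thresholds. We show that every deterministic policy needs some such slack.

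## 1 Introduction

A similarity graph lets a learner discard options that it has never tried, because a play of one arm also narrows the confidence intervals of similar arms. This complicates the choice of what to play. The least certain arm may say little about the rest, while a central arm may inform many others even after it has been eliminated.

Thaker, Malu, Rao and Dasarathy [16] measure this sharing by the effective number of plays, and build the elimination algorithms GRUB and ζ-GRUB on it. They analyze cyclic sampling and propose three alternatives. Marginal variance minimization (MVM) plays the least certain active arm. Two joint variance minimization rules, JVM-N and JVM-O, greedily reduce the trace and the operator norm of the inverse design matrix. MVM does best on their real networks, and they leave the analysis of all three rules open.

We ask how far GRUB can be improved by any choice of policy, including one that plans ahead, plays eliminated arms, or splits plays into fractions.

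**Our Contributions:**

**(a)** We find the exact cost, in fractional plays, of any prescribed confidence widths on any graph (Theorem 5.1 and Corollary 5.2). The allocation that maximizes the determinant also maximizes the smallest effective number of plays. It uses only active arms, and it grows monotonically with the budget.

**(b)** We show that MVM nearly attains this bound without knowing the budget (Theorem 4.1). It trails the optimum κ by at most √κ + 1 effective plays at every time, and by at most 5/2 on average. Neither bound depends on the graph, the regularization or the number of arms.

**(c)** We bound the number of plays under elimination with no logarithmic loss (Theorem 4.3 and Corollary 4.4). The bound allows some slack in the thresholds. A family of trees shows that no deterministic policy can do without slack (Theorem 5.4).

**(d)** We show that the worst-case loss is Θ(√n) for JVM-N, Θ(n) for cyclic sampling and Ω(n) for JVM-O (Theorem 5.5). The same example shows that the sample complexity bound of [16] cannot hold for round-robin sampling.

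### 1.1 Related Work

Spectral bandits were introduced by Valko et al. [17], whose elimination algorithm also plays the widest arm. Kocák and Garivier [8] identify the best arm optimally as the error probability tends to zero. For general kernels, Ma and Scarlett [12] derive regret lower bounds from regularized D-optimal designs. These works do not compare the widths that different policies reach after a given number of plays.

Without regularization, maximizing the determinant (D-optimality) is equivalent to minimizing the largest variance (G-optimality) [7], and the greedy rule converges to this optimum [18]. Rounding a design to within a factor 1 + ε is possible once the budget is of order n/ε² in dimension n [2]. Graph bandits are of most interest for budgets below n. In that range, Camilleri, Katz-Samuels and Jamieson [3] round a regularized design to within a factor 2, given a budget of the order of an effective dimension. On graphs we replace this factor by an additive term.

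Li and Del Castillo [10] state an equivalence of D- and G-optimality for manifold-regularized regression. Such an equivalence cannot hold for arbitrary regularizers (Remark 5.3), and we do not use their statement.

For Gaussian fields on graphs, submodularity gives constant-factor guarantees for greedy reduction of the *average* variance [13, 15]. The maximum-variance rule on graphs is studied in [5]. The closest precedent for our nested optimal allocations is due to Liang, Mu and Syrgkanis [11]. They prove that greedy sampling in continuous time is optimal at every budget when the prior precision is an M-matrix. Their objective is the variance of one linear functional, whereas ours is the largest of many variances.

Our key tool is that the entrywise square of a Green's matrix obeys a maximum principle. This is known in matrix theory [4, 6], and we include the short proof of the form we need. We combine it with the classical variational construction of equilibrium measures [9]. The rounding in Corollary 5.2(c) is a local-optimality argument in the spirit of [14].

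## 2 Problem Setup and Notation

Let $G$ be a graph on $[n]$ with weights $a_{ij}\ge0$ and combinatorial Laplacian $L$, and fix $\rho>0$. An *allocation* is a vector $w\in[0,\infty)^n$ of possibly fractional play counts. Its size is $|w|=\sum_iw_i$. It is *proper* if it gives positive mass to every connected component. For proper $w$, put

$$V(w)=\rho L+\operatorname{diag}(w),\qquad K(w)=V(w)^{-1},\qquad t_i(w)=1/K(w)_{ii}.$$

The number $t_i(w)$ is the effective number of plays of arm $i$ [16, Definition 3.1]. It is also the posterior precision of that arm under a Gaussian free field prior and unit noise.

Throughout, $b$ is a fixed proper allocation that records the plays already made. It may be the initialization of GRUB, which is one play per component, or any later state. We count only the plays made after $b$.

For a vector of targets $\theta\ge0$, and for a nonempty set $A$ of active arms, define

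$$M(\theta)=\min\{|u|:\ u\ge0,\ t_i(b+u)\ge\theta_i\text{ for all }i\},$$

$$\kappa(T)=\max_{u\ge0,\ |u|=T}\ \min_{i\in A}t_i(b+u).$$

In both definitions $u$ may be fractional and may use any arm. Since $t_i$ depends only on play counts, these quantities bound every run of every policy, including adaptive and randomized ones. We study two problems.

**P1 (Fixed active set).** *How close to $\kappa(T)$ can one policy stay at all times $T$?*

**P2 (Elimination).** *How close to $M(\theta)$ can a policy come if it learns of each target only on reaching it?*

## 3 GRUB and Its Sampling Policies

Let the means $\mu_i$ have a unique maximizer $a^*$. Put $\Delta_i=\mu_{a^*}-\mu_i$ for $i\ne a^*$, and let $\Delta_{a^*}$ be the smallest of these gaps.

GRUB maintains a Laplacian-regularized least-squares estimate $\hat\mu$ and widths $\gamma_i=\beta_i/\sqrt{t_i(w)}$, where $\beta_i$ is a slowly varying multiplier. After initialization and after each play, it keeps an active arm $i$ if and only if

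$$\hat\mu_i+\gamma_i\ \ge\ \max_{j\in A}(\hat\mu_j-\gamma_j).$$

It stops when one arm remains. The policies of [16] choose the next arm $i\in A$ as follows, with ties broken arbitrarily.

- **Cyclic** plays the active arms in round-robin order.
- **MVM** minimizes $t_i(w)$.
- **JVM-N** minimizes $\operatorname{tr}K(w+e_i)$.
- **JVM-O** minimizes $\|K(w+e_i)\|_{\rm op}$.

For a given policy, $w_T$ denotes the allocation after $T$ plays, with $w_0=b$. We write $\tau_T=\min_{i\in A}t_i(w_T)$.

## 4 Theoretical Analysis of MVM

### 4.1 A fixed active set

**Theorem 4.1 (Additive optimality).** *For every weighted graph and every $\rho$, $b$ and fixed $A$, MVM satisfies, for all integers $T\ge1$,*

$$0\le\kappa(T)-\tau_T\le\sqrt{\kappa(T)}+1
\qquad\text{and}\qquad
\frac1T\sum_{s=1}^T\bigl(\kappa(s)-\tau_s\bigr)\le\frac52 .$$

**Remark 4.2.** The constant 5/2 cannot be lowered below 1/2. On the edgeless graph with $b=\mathbf 1$ and $A=[n]$, we have $\kappa(T)=1+T/n$ and $\tau_T=1+\lfloor T/n\rfloor$.

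The satisficing algorithm ζ-GRUB must bring its surviving arms to a common level $\lambda$ of order $\beta^2/\zeta^2$. For a fixed $A$, the first bound shows that MVM reaches level $\lambda$ no later than any policy reaches level $\lambda+\sqrt\lambda+3$. At equal cost, another policy can therefore shrink the widths only by a factor $1+O(\lambda^{-1/2})$.

### 4.2 Elimination

**Theorem 4.3.** *Let $\theta\ge0$ and $\eta>0$. Consider any sequence of $T$ plays in which arm $i$ is played only when $t_i(w)\le\theta_i$. Then*

$$T\le(1+1/\eta)^2\,M\bigl((1+\eta)(\theta+\mathbf 1)\bigr).$$

This bound takes the place of the elliptical potential lemma [1]. It has no logarithmic factor, however widely the targets vary.

Call a run of GRUB *accurate* if $|\hat\mu_i-\mu_i|\le\gamma_i/2$ for every active arm at every elimination test. The next statement holds run by run. The probability that a run is accurate depends on the multiplier and the noise, and we do not study it here.

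**Corollary 4.4.** *Consider an accurate run in which all multipliers lie in $[\beta_-,\beta_+]$. Under any sampling policy, GRUB needs at least*

$$M\bigl((\beta_-^2/(4\Delta_i^2))_i\bigr)$$

*plays to stop. Under MVM it returns $a^*$ within*

$$4M\bigl((18\beta_+^2/\Delta_i^2+2)_i\bigr)$$

*plays.*

**Remark 4.5.** This gives MVM a bound of the form sought in [16, Theorem 4.4]. Let $D$ be a subgraph with resistance distance $r_D$. The influence factor $\mathfrak I(i,D)$ is the reciprocal of the largest $r_D(i,j)$ within the component of $i$, and is zero if $i$ is isolated. Put $\mathcal H=\{i:2\theta_i>\rho\,\mathfrak I(i,D)\}$. Summing over the components $C$ of $D$,

$$M(\theta)\le\sum_C\Bigl[\sum_{i\in C\cap\mathcal H}\theta_i+2\max_{i\in C\setminus\mathcal H}\theta_i\Bigr].$$

To see this, give $\theta_i$ to each $i\in\mathcal H$, place the second term on any one arm $j\in C$, and use $1/t_i(b+u)\le r_D(i,j)/\rho+1/u_j$.

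## 5 Lower Bounds

### 5.1 The exact cost of prescribed widths

**Theorem 5.1 (Exact lower bound).** *Let $\nu\neq0$ and $u$ be allocations. If*

$$t_i(b+u)\ge t_i(b+\nu)\qquad\text{for every }i\text{ with }\nu_i>0,$$

*then $|u|\ge|\nu|$. If all these inequalities are strict, then $|u|>|\nu|$.*

No optimality is assumed of $\nu$. Thus a policy can be wasteful only if some arm that it has played ends above its target.

Write $F(w)=\log\det V(w)$.

**Corollary 5.2 (Kiefer–Wolfowitz theorem for graphs).** *Let $\theta$ be positive on $A$ and zero elsewhere. All maximizations below are over allocations supported on $A$.*

*(a) The maximizer $\nu$ of $F(b+\nu)-\sum_{i\in A}\nu_i/\theta_i$ meets the targets $\theta$, and $|\nu|=M(\theta)$.*

*(b) The maximizer $\nu^T$ of $F(b+\nu)$ subject to $|\nu|=T$ attains $\kappa(T)$. Moreover, $\nu^T\le\nu^{T'}$ coordinatewise whenever $T\le T'$.*

*(c) Some integer allocation on $A$ meets the targets $\theta$ with at most $M(\theta+\mathbf 1_A)$ plays.*

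**Remark 5.3.** These statements depend on the regularizer being a combinatorial Laplacian.

First take the normalized Laplacian of a star with $m$ leaves, and let $\rho\to\infty$. Each leaf has $t_i(w)\to m\,w_{\rm hub}+\sum_{\text{leaves }j}w_j$. A play of the hub is worth $m$ plays of a leaf, so Theorem 5.1 fails by a factor approaching $m$.

Next take the positive definite matrix

$$K=\begin{pmatrix}6&5&5\\5&6&3\\5&3&6\end{pmatrix},$$

and replace $V(b)$ by $K^{-1}-sI$ for a small $s>0$. The allocation $(s,s,s)$ makes all three variances equal, so it is D-optimal. Along the direction $(2,-1,-1)$ the variances have derivatives $-22,-5,-5$, so it is not G-optimal.

### 5.2 Unknown targets

We model elimination as follows. The policy knows the graph but not $\theta$. At the start and after each play, it is told which arms are *open*, meaning that $t_i(w)<\theta_i$. It must continue until no arm is open. Theorem 4.3 applies to any policy that plays only open arms. Its factor grows as $\eta\to0$, and some growth is unavoidable.

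**Theorem 5.4.** *Let $d\ge1$ be an integer and $\eta=4^{-d}/8$. There is a weighted tree, with $b$ a single play at the root, with the following property. For every deterministic policy there are targets $\theta$ on which it makes at least*

$$\frac{3d}{64}\,M\bigl((1+\eta)(\theta+\mathbf 1)\bigr)$$

*plays.*

So the ratio to the optimum, which tends to one for a fixed active set, becomes $\Omega(\log(1/\eta))$ in this model.

### 5.3 The other three policies

**Theorem 5.5.** *Let $A=[n]$ and $T\ge1$.*

*(a) On every graph, cyclic sampling satisfies $\kappa(T)\le n(\tau_T+1)$, and JVM-N satisfies $\kappa(T)\le16\sqrt n\,(\tau_T+1)$.*

*(b) Let arm 1 be isolated, and let the other $n-1\ge2$ arms form a clique with edge weight $a\ge4(T+1)/\rho$. Let $b=e_1+e_2$. Then $\kappa(T)\ge4T/9$, whereas*

$$t_1(w_T)\le2+\frac{T}{n-1}\quad\text{for cyclic sampling and JVM-O},$$

$$t_1(w_T)\le3+\frac{2T}{\sqrt{n-1}}\quad\text{for JVM-N}.$$

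**Remark 5.6.** These losses appear in the stopping time. On the graph in (b), take $\mu=\Delta e_1$, noiseless rewards, a constant multiplier $\beta\ge4\Delta$, and $a$ sufficiently large. Then $\hat\mu=\mu$, so the run is accurate, and no arm is eliminated until $t_1>\beta^2/\Delta^2$. MVM stops after $O(\beta^2/\Delta^2)$ plays by Corollary 4.4. JVM-N needs $\Omega(\sqrt n\,\beta^2/\Delta^2)$ plays, and the other two policies need $\Omega(n\beta^2/\Delta^2)$.

On this instance the bound of [16, Theorem 4.4] is logarithmic in $n$. It therefore cannot hold for round-robin sampling. Alternating between connected components does not repair it. An arbitrarily light edge makes the graph connected, and it does not increase the bound, which is a minimum over subgraphs.

## 6 Discussion

For a fixed active set, the search for a better sampling policy essentially ends with MVM. Planning, fractional plays and access to eliminated arms are together worth a bounded number of effective plays on average. The joint criteria can do much worse, because they weight a cluster by its number of arms.

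**Future Work and Limitations.** We do not know whether the term $\sqrt{\kappa(T)}$ in Theorem 4.1 can be replaced by a constant at every time. The best dependence on the slack in P2 lies between $\log(1/\eta)$ and $\eta^{-2}$. We prove no upper bound on the loss of JVM-O. Finally, our lower bounds concern the widths used by GRUB, and they do not rule out gains from a different estimator or stopping rule.

# Appendix

Appendix A collects properties of the effective number of plays. Appendix B proves the exact lower bound, which Appendix C uses to analyze MVM. Appendices D and E give the upper and lower bounds under elimination. Appendix F treats the other policies.

## A Supporting Results

Let $w$ be proper. By the Cauchy–Schwarz inequality,

$$t_i(w)=\min\{f^\top V(w)f:\ f_i=1\},\quad\text{attained at }h_i^w=\frac{K(w)e_i}{K(w)_{ii}}.\tag{1}$$

Hence $t_i$ is concave and nondecreasing, and $t_i(w+se_i)=t_i(w)+s$. It lies between $w_i$ and the mass of $w$ on the component of $i$.

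It follows that $\kappa$ is positive, continuous, nondecreasing and concave. In particular,

$$\kappa(r)\ge(r/T)\,\kappa(T)\qquad(0\le r\le T).\tag{2}$$

Since $V(w)\mathbf 1=w$, we also have

$$\langle w,h_i^w\rangle=t_i(w).\tag{3}$$

The function $F$ is strictly concave and grows at most logarithmically. It satisfies

$$\partial_iF(w)=1/t_i(w),\qquad F(w+e_i)-F(w)=\log\bigl(1+1/t_i(w)\bigr).\tag{4}$$

**Lemma A.1 (Maximum principle).** *Let $c\ge0$. If $q\le c$ on a set $S$ and $V(w)q\le0$ off $S$, then $q\le c$ everywhere.*

*Proof.* Put $g=(q-c)_+$, which vanishes on $S$. We have $(g_x-g_y)(q_x-q_y)\ge(g_x-g_y)^2$ and $g_xq_x\ge g_x^2$. Therefore $g^\top V(w)g\le g^\top V(w)q\le0$, which forces $g=0$. ∎

For every allocation $u$, this gives

$$0\le h_i^{w+u}\le h_i^w\le1.\tag{5}$$

The outer inequalities follow by applying the lemma to $\pm h_i$ with $S=\{i\}$. For the middle one, the difference $h_i^{w+u}-h_i^w$ vanishes at $i$. Off $i$, its image under $V(w)$ is $-\operatorname{diag}(u)h_i^{w+u}\le0$.

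**Lemma A.2 (Sums of squares).** *Let $S\neq\emptyset$, and let $q=\sum_k(f^{(k)})^2$ be a sum of entrywise squares in which each $V(w)f^{(k)}$ vanishes off $S$. Then $q$ attains its maximum on $S$.*

*Proof.* For any vector $f$,

$$(V(w)f^2)_x=2f_x(V(w)f)_x-\rho\sum_ya_{xy}(f_x-f_y)^2-w_xf_x^2 .$$

So $V(w)q\le0$ off $S$. Apply Lemma A.1 with $c=\max_Sq$. ∎

**Lemma A.3 (The least certain arm does not overshoot).** *Let $x$ minimize $t_i(w)$ over $A$, and let $\lambda\ge t_x(w)$. Let $\nu$ be an allocation on $A$ such that $t_j(w+\nu)\le\lambda$ whenever $\nu_j>0$. Then $t_x(w+\nu)\le\lambda$.*

*Proof.* We may assume that $\nu\ne0$. Let $S$ be its support. The matrix $D=K(w)-K(w+\nu)$ is positive semidefinite. The product $V(w)D=\operatorname{diag}(\nu)K(w+\nu)$ has zero rows off $S$.

Write $D=\sum_kf^{(k)}f^{(k)\top}$ with each $f^{(k)}$ in the range of $D$. Lemma A.2 gives some $j\in S$ with $D_{xx}\le D_{jj}$. Hence

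$$\frac1{t_x(w)}-\frac1{t_x(w+\nu)}\le\frac1{t_j(w)}-\frac1{t_j(w+\nu)}\le\frac1{t_x(w)}-\frac1\lambda .$$

The claim follows. ∎

## B The Exact Lower Bound

**Proof of Theorem 5.1.** Let $w=b+\nu$ and $K=K(w)$, and let $S$ be the support of $\nu$. Define $H_{ij}=K_{ij}^2$.

Minimize $\frac12p^\top Hp-\sum_ip_i$ over vectors $p\ge0$ supported on $S$. A minimizer exists because $p^\top Hp\ge\sum_iK_{ii}^2p_i^2$. Put $q=Hp$. The optimality conditions say that $q\ge1$ on $S$, with equality on the support of $p$. In particular $p\ne0$.

We have $q=\sum_ip_i(Ke_i)^2$, and $V(w)Ke_i=e_i$. By Lemma A.2, $q$ attains its maximum on the support of $p$. Therefore

$$q\le1\text{ everywhere},\qquad q=1\text{ on }S.$$

Using $h_i^w$ as a test vector in (1) gives

$$t_i(b+u)-t_i(w)\le\sum_x(u_x-\nu_x)\frac{K_{xi}^2}{K_{ii}^2}.$$

Multiply by $p_iK_{ii}^2$ and sum over $i\in S$:

$$\sum_{i\in S}p_iK_{ii}^2\bigl(t_i(b+u)-t_i(b+\nu)\bigr)\le\sum_x(u_x-\nu_x)q_x\le|u|-|\nu|.$$

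Both claims follow. ∎

For proper $w$ and $\lambda>0$, define

$$\Psi_\lambda(w)=\max\{F(w+\nu)-|\nu|/\lambda:\ \nu\ge0\text{ supported on }A\}.$$

We call the unique maximizer the *$\lambda$-completion* of $w$. By (4), it is characterized by

$$t_i(w+\nu)\ge\lambda\text{ for }i\in A,\quad\text{with equality whenever }\nu_i>0.\tag{6}$$

**Proof of Corollary 5.2.**

(a) By (4), the maximizer satisfies $t_i(b+\nu)\ge\theta_i$, with equality on its support. By Theorem 5.1, no smaller allocation meets the targets.

(b) The case $T=0$ is trivial, so let $T>0$. By the optimality conditions, every arm in the support of $\nu^T$ attains $\min_{i\in A}t_i(b+\nu^T)$. By the strict form of Theorem 5.1, no allocation of size $T$ has a larger minimum. So this minimum equals $\kappa(T)$, and $\nu^T$ is the $\kappa(T)$-completion of $b$.

Now let $T'\ge T$, and let $\xi$ be the $\kappa(T')$-completion of $b+\nu^T$. By Lemma A.3, $t_x(b+\nu^T+\xi)\le\kappa(T')$ for every $x$ in the support of $\nu^T$. Thus $\nu^T+\xi$ satisfies (6) with $w=b$ and $\lambda=\kappa(T')$. By uniqueness it equals $\nu^{T'}$.

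(c) Maximize $F(b+\nu)-\sum_{i\in A}\nu_i\log(1+1/\theta_i)$ over integer allocations on $A$. Adding a play does not increase the objective, so (4) gives $t_i(b+\nu)\ge\theta_i$. Removing a play does not increase it either, so $t_i(b+\nu)-1\le\theta_i$ whenever $\nu_i>0$. Theorem 5.1 now gives $|\nu|\le M(\theta+\mathbf 1_A)$. ∎

## C Additive Optimality of MVM

**Proof of Theorem 4.1.** The inequality $\tau_T\le\kappa(T)$ holds by definition.

Put $F^*(r)=F(b+\nu^r)$. By concavity, (4) and the proof of Corollary 5.2(b),

$$F^*(r')\le F^*(r)+\frac{r'-r}{\kappa(r)}\qquad\text{for all }r,r'\ge0.$$

Since $\kappa$ is continuous, $F^*$ has derivative $1/\kappa$. Define

$$g_T=F^*(T)-F(w_T)\ge0.$$

**Step 1: the gain from each play.** Fix $T$, and write $\lambda=\tau_T$ and $\kappa=\kappa(T)$. Let $s<T$, let $x$ be the arm that MVM plays from $w_s$, and let $\nu$ be the $\lambda$-completion of $w_s$.

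Since $t_x(w_s)=\tau_s\le\lambda$, Lemma A.3 gives $t_x(w_s+\nu)\le\lambda$. By (4),

$$\Psi_\lambda(w_{s+1})\ge F(w_s+\nu+e_x)-|\nu|/\lambda\ge\Psi_\lambda(w_s)+\log(1+1/\lambda).$$

The $\lambda$-completion of $w_T$ is zero. Summing over $s$, we get, for every $r\ge0$,

$$F(w_T)=\Psi_\lambda(w_T)\ge F^*(r)-r/\lambda+T\log(1+1/\lambda).$$

Take $r=T\lambda/\kappa\le T$. By (2), $F^*(T)-F^*(r)\le(T/\kappa)\log(\kappa/\lambda)$. Therefore

$$0\le\frac{\kappa\,g_T}{T}\le\psi(\lambda),\qquad\text{where }\psi(y)=1+\log\frac\kappa y-\kappa\log\Bigl(1+\frac1y\Bigr).\tag{7}$$

**Step 2: the bound at every time.** The bound is trivial if $\kappa\le1$, so assume $\kappa>1$. We have

$$\psi'(y)=\frac{\kappa-1-y}{y(y+1)},$$

so $\psi$ is largest at $y=\kappa-1$. The inequality $\log(1+1/y)\ge1/(y+\frac12)$ gives

$$\psi(\kappa-1)=1-(\kappa-1)\log\Bigl(1+\frac1{\kappa-1}\Bigr)\le\frac1{2\kappa-1}.$$

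By (7), this implies

$$g_T\le T/\kappa(T)^2\qquad\text{whenever }\kappa(T)>1.\tag{8}$$

Suppose that $z=\kappa-1-\lambda$ is positive. Integrating $\psi'$ from $\lambda$ to $\kappa-1$ gives

$$0\le\psi(\lambda)\le\frac1{2\kappa-1}-\frac{z^2}{2\kappa(\kappa-1)}.$$

Hence $z^2\le\kappa$, which proves the first bound.

**Step 3: the average.** Write $\kappa_s=\kappa(s)$ and $D_s=\kappa_s-\tau_s$. By (4), the monotonicity of $\kappa$ and the convexity of $1/y$,

$$g_s-g_{s+1}=\log\Bigl(1+\frac1{\tau_s}\Bigr)-\int_s^{s+1}\frac{dr}{\kappa(r)}\ge\frac1{\tau_s+\frac12}-\frac1{\kappa_s}\ge\frac{D_s-\frac12}{\kappa_s^2}.$$

If $\kappa_T\le1$, every $D_s$ is at most 1 and we are done. Otherwise let $s_0$ be the first $s\ge1$ with $\kappa_s>1$. By (2), $\kappa_s^2-\kappa_{s-1}^2\le2\kappa_s^2/s$. Summing by parts, and using $g_{T+1}\ge0$ and (8), we obtain

$$\sum_{s=s_0}^T\Bigl(D_s-\frac12\Bigr)\le\kappa_{s_0}^2g_{s_0}+\sum_{s=s_0+1}^T(\kappa_s^2-\kappa_{s-1}^2)g_s\le s_0+2(T-s_0).$$

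Since $D_s\le1$ for $1\le s<s_0$,

$$\sum_{s=1}^TD_s\le(s_0-1)+\frac{T-s_0+1}2+s_0+2(T-s_0)\le\frac52T.\qquad∎$$

## D Sample Complexity under Elimination

**Proof of Theorem 4.3.** Let $u$ attain $M((1+\eta)(\theta+\mathbf 1))$. Define

$$\Phi(w)=\min_f\Bigl\{f^\top V(w)f+\sum_iu_i(1-f_i)^2\Bigr\}.$$

This is the conductance between two terminals, one attached to the graph by $w$ and the other by $u$. Taking $f=0$ shows that $0\le\Phi\le|u|$.

Let $w_s=w_{s-1}+e_x$, and let $f$ attain $\Phi(w_s)$. Then $V(w_s+u)f=u$, so $\mathbf 1-f=K(w_s+u)w_s$. By (5) and (3),

$$1-f_x=\frac{\langle w_s,h_x^{w_s+u}\rangle}{t_x(w_s+u)}\le\frac{t_x(w_s)}{t_x(b+u)}\le\frac{\theta_x+1}{(1+\eta)(\theta_x+1)}.$$

Thus $f_x\ge\eta/(1+\eta)$. Using $f$ as a test vector for $\Phi(w_{s-1})$ gives $\Phi(w_s)-\Phi(w_{s-1})\ge f_x^2$. Summing over the $T$ plays yields $T\eta^2/(1+\eta)^2\le|u|$. ∎

**Proof of Corollary 4.4.** Suppose that arm $i$ is discarded in favor of arm $j$. Accuracy gives $\mu_j-\mu_i>(\gamma_i+\gamma_j)/2$. So $a^*$ is never discarded, and $\gamma_i<2\Delta_i$ when $i$ is discarded. If $i$ is a second-best arm, then $j=a^*$ and $\gamma_{a^*}<2\Delta_{a^*}$. At termination, every arm therefore has $t_i\ge\beta_-^2/(4\Delta_i^2)$. This proves the lower bound.

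Now suppose that at least two arms survive a test, and let $\tau$ be the smallest $t_i$ among the survivors. Each surviving $i\ne a^*$ satisfies

$$\Delta_i\le\tfrac32(\gamma_i+\gamma_{a^*})\le3\beta_+/\sqrt\tau.$$

The same bound holds for $\Delta_{a^*}$, the smallest gap. So MVM plays an arm $x$ only when $t_x=\tau\le9\beta_+^2/\Delta_x^2$. Apply Theorem 4.3 with $\eta=1$. ∎

## E Lower Bound for Unknown Targets

**Proof of Theorem 5.4.** Put $m=4^d$ and $N=1/\eta$. The root $o$ has $m$ children, whose subtrees we call *branches*. Every vertex at depth $1,\dots,d-1$ has $mNd+1$ children. Choose the edge resistances $1/(\rho a_{xy})$ so that a vertex at depth $l\ge1$ is at resistance $r_l=2^{l-d}/N$ from the root.

One leaf $z$ will be selected in each branch. For a vertex $x$ of that branch, let $\ell(x)$ be its depth. Let $l(x)\ge1$ be the depth of the last common ancestor of $x$ and $z$. Set $\theta_o=0$ and

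$$1/\theta_x=r_{\ell(x)}-Nr_{l(x)}^2/8\ \in\ (0,1/N].$$

Let $K^0(w)$ be the inverse of the matrix obtained from $V(w)$ by deleting the row and column of the root. Then $K^0(0)_{xy}$ is the resistance from the root to the last common ancestor of $x$ and $y$. Block inversion gives $K_{xx}=K^0_{xx}+K_{xo}^2/K_{oo}$. So, by (5),

$$K^0(w)_{xx}\le K(w)_{xx}\le K^0(w)_{xx}+1/w_o.\tag{9}$$

**Step 1: the clairvoyant cost.** Let $u$ put mass $N$ on each selected leaf and $mN$ on the root. The Sherman–Morrison formula gives $K^0(u)_{xx}=r_{\ell(x)}-Nr_{l(x)}^2/2$. Also $1/(mN)=Nr_1^2/4$. Hence (9) gives

$$K(b+u)_{xx}\le\frac1{\theta_x}-\frac{Nr_1^2}8=\frac1{\theta_x}-\frac{4\eta}N\le\frac{1-4\eta}{\theta_x}.$$

Since $\theta_x\ge1/\eta$, we get $t_x(b+u)\ge(1+4\eta)\theta_x\ge(1+\eta)(\theta_x+1)$. The root also meets its enlarged target. So $M((1+\eta)(\theta+\mathbf 1))\le2mN$.

**Step 2: the adversary.** In each branch the adversary keeps a current vertex $y$, starting at depth 1, which will be an ancestor of $z$ or $z$ itself. Suppose that $y$ has depth $l<d$ and is no longer open, that is, $K(w)_{yy}\le r_l-Nr_l^2/8$. The adversary then moves to a child of $y$ whose subtree has not been played, and repeats this if necessary. The vertex it reaches at depth $d$ is $z$.

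Such a child exists throughout the first $mNd$ plays. If the policy has not stopped by then, the adversary fixes each remaining $z$ in an unplayed child subtree, and the claimed bound already holds.

We check that the open set never depends on the adversary's future moves. Suppose that $y$ is open and has depth $l<d$. A vertex $x$ in an unplayed child subtree of $y$ has $l(x)\ge l$. By the series law,

$$K(w)_{xx}=r_{\ell(x)}-r_l+K(w)_{yy}>r_{\ell(x)}-Nr_l^2/8\ge1/\theta_x.$$

So $x$ is open, whichever leaf is selected. For every other vertex of the branch, $l(x)$ is already determined. The interaction is therefore the true run of the policy on the final $\theta$.

**Step 3: counting plays.** Fix a branch. Let $n_j$ be the number of plays made in it while its current vertex has depth $j$. Consider the first moment at which the current vertex $y$ of depth $l$ is not open.

The function $K^0(w)_{yy}$ is convex in $w$. Its tangent at $w=0$, together with (9), gives

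$$r_l-\sum_{x\ne o}w_xK^0(0)_{xy}^2\le K^0(w)_{yy}\le r_l-Nr_l^2/8.$$

Plays in other branches do not contribute to the sum. A play $x$ counted by $n_j$ has $K^0(0)_{xy}\le r_j$, because the adversary moves only into unplayed subtrees. Therefore

$$\sum_{j\le l}4^{j-l}n_j\ge N/8\qquad(l=1,\dots,d).$$

Summing over $l$ gives $\sum_jn_j\ge3dN/32$. The $m$ branches together receive at least $(3d/64)\cdot2mN$ plays. ∎

## F The Other Sampling Policies

**Proof of Theorem 5.5.** By the Sherman–Morrison formula, a play of arm $i$ lowers $\operatorname{tr}K(w)$ by

$$\frac{\|h_i^w\|_2^2}{t_i(w)\,(t_i(w)+1)}.\tag{10}$$

By (5), the numerator lies between $1$ and $n$.

(a) Using $h_i^b$ as a test vector in (1) gives $\kappa(T)\le\tau_0+T$. Cyclic sampling has $\tau_T\ge\tau_0+\lfloor T/n\rfloor$. This proves the first bound.

For JVM-N, put $y=\sqrt n(\tau_T+1)$. At each of the first $T$ steps, the least certain arm offers a decrease of at least $(\tau_T+1)^{-2}$ in (10). The chosen arm $x$ offers at most $n/t_x^2$, so $t_x\le y$. Theorem 4.3 with $\eta=1$ gives $T\le4M(4y\mathbf 1)$.

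If $\kappa(T)<4y$, we are done. Otherwise (2) gives $M(4y\mathbf 1)\le4yT/\kappa(T)$, and hence $\kappa(T)\le16y$.

(b) Put mass $T/2$ on each of arms 1 and 2. By (1), every arm then has

$$t_i\ge\Bigl(\frac2T+\frac1{\rho a}\Bigr)^{-1}\ge\frac{4T}9.$$

Now consider the state before any of the first $T$ plays. Let $p=t_1$ be the mass on arm 1, and let $c\le T$ be the mass on the clique.

*Cyclic sampling.* Arm 1 ends with mass at most $1+\lceil T/n\rceil$.

*JVM-N.* For clique arms $x\neq y$, (1) gives $\rho a(1-h_x^w(y))^2\le t_x\le c$. Hence $h_x^w(y)\ge1/2$, and (10) is at least $(n-1)/(4c(c+1))$ for every clique arm. For arm 1 it equals $1/(p(p+1))$. So arm 1 is played only when $p\le2(T+1)/\sqrt{n-1}$, which gives the stated bound.

*JVM-O.* This policy maximizes the smallest eigenvalue of $V$. That eigenvalue is $\min(p,\lambda_C)$, where $\lambda_C$ is the smallest eigenvalue of the clique block. The constant test vector shows that $\lambda_C\le c/(n-1)$.

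A play in the clique strictly increases $\lambda_C$, because the bottom eigenvector of the new block is positive by the Perron–Frobenius theorem. If $p>\lambda_C$, such a play raises the minimum, while a play of arm 1 does not. So arm 1 is played only when $p\le T/(n-1)$, which gives the stated bound. ∎
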